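# Parameter-Free Online Convex Optimization with High-Dimensional Noise: A Tight Polynomial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained online convex optimization when the noise on the subgradients occupies more directions than the losses do, as it does in private SGD. Tuned gradient descent then has dimension-free regret, while known parameter-free guarantees pay for the total variance of the noise. Not knowing the competitor norm usually costs a logarithmic factor. We show that here it costs a polynomial factor, and we determine it. For Gaussian noise whose covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $G$-Lipschitz losses of rank $r$, the minimax parameter-free regret is of order

$$\|u\|\sqrt{T\left(\lambda_1+\dots+\lambda_r+\|\Sigma\|_F\sqrt L+(G^2+\lambda_1)L\right)},$$

where $L$ is the usual logarithmic term. For isotropic noise and rank one, the price of not tuning is therefore $d^{1/4}$. This price appears already for a single fixed function, at constant confidence, and when the noise distribution and the Lipschitz constant are known. The matching upper bound comes from a coin betting algorithm, BOLT, that needs only finite variance and no knowledge of the rank. We also obtain the minimax rate for generalized linear losses and a faster parameter-free locally private SGD.

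## 1 Introduction

This paper concerns unconstrained Online Convex Optimization (OCO) with noise. In round $t$ the learner plays $w_t\in\mathbb R^d$ and observes $\hat g_t=g_t+\xi_t$. Here $g_t$ is a negative subgradient at $w_t$ of a convex $G$-Lipschitz loss $\ell_t$, and $\xi_t$ is zero-mean noise. Performance is measured by the expectation of

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\ell_t(w_t)-\sum_{t=1}^T\ell_t(u).$$

A *parameter-free* algorithm has regret at most a prescribed $\tau$ at $u=0$, and regret almost linear in $\|u\|$ for all $u$ at once (McMahan and Orabona, 2014; Orabona and Pál, 2016).

Jun and Orabona (2019) introduced this problem and obtained expected regret $\tau+\tilde O(\|u\|(G+\sigma)\sqrt T)$, where $\sigma^2$ is the total variance of the noise. They proved that $\sigma$ is unavoidable for worst-case losses. They also noticed that unconstrained online gradient descent (OGD) pays nothing for the noise when the losses are linear.

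Many natural problems lie between these two cases. If the subgradients stay in an $r$-dimensional subspace, tuned OGD pays only for the noise in that subspace, without knowing the subspace (Song et al., 2021). Results of this kind are a leading explanation for the success of private training of large models (Jain and Thakurta, 2014; Li et al., 2022; Ma et al., 2022).

These results need a tuned step size or regularizer, and tuning is especially costly under privacy. To our knowledge, no parameter-free guarantee improves on $\sigma$ for such problems, including those for unknown symmetric noise (van der Hoeven, 2019) and for heavy tails (Zhang and Cutkosky, 2022). In experiments, learning-rate-free methods perform poorly on privatized gradients when the number of parameters is large (Bu and Liu, 2025). So, can a parameter-free algorithm ignore irrelevant noise as tuned OGD does?

We show that it can remove exactly half of the exponent of the dimension. The table gives the regret divided by $\|u\|$, for $G=1$ and noise $\mathcal N(0,I_d)$. Logarithms are omitted and every entry is capped at $T$.

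| Losses | Tuned OGD | Earlier parameter-free | This paper (upper and lower bound) |
|---|---|---|---|
| Rank $r$ | $\sqrt{rT}$ | $\sqrt{dT}$ | $\sqrt{rT}+d^{1/4}\sqrt T$ |
| Generalized linear | $\min\{\sqrt{dT},T^{3/4}\}$ | $\sqrt{dT}$ | $\min\{\sqrt{dT},T^{3/4}\}+d^{1/4}\sqrt T$ |

For a general covariance, the new term is governed by its Frobenius norm. Theorem 7 gives the minimax regret for every covariance and every rank up to universal constants, logarithms included.

The lower bound differs in kind from the known ones. With a known bound on the gradients, the known cost of an unknown competitor norm is logarithmic (Streeter and McMahan, 2012; Carmon and Hinder, 2024). Polynomial costs were known when the gradient or noise scale is unknown as well (Carmon and Hinder, 2024; Attia and Koren, 2024; Khaled and Jin, 2024). In our lower bound, the only unknown parameter is the competitor norm.

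The reason for the gap is that OGD can solve a problem while its observations remain statistically indistinguishable from pure noise. A parameter-free algorithm must detect a signal before it can safely take large steps. It does not have to estimate that signal. Detection costs $d^{1/4}$ and estimation costs $\sqrt d$, a gap familiar from Gaussian signal detection (Ingster and Suslina, 2003; Laurent et al., 2012) and honest confidence sets (Li, 1989).

Section 2 defines the problem and Section 3 explains why the usual methods fall short. Sections 4 and 5 present the algorithm and its regret. Section 6 contains the lower bounds and Section 7 two applications.

## 2 Problem Definition and Preliminaries

**Notations.** Vector norms are Euclidean. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if this holds in both directions. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. Let $S_t=\sum_{i\le t}\hat g_i$.

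**Online convex optimization with noise.** Let $(\mathcal F_t)$ be a filtration, with the learner's randomness in $\mathcal F_0$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The objects $w_t$, $\ell_t$ and $g_t\in-\partial\ell_t(w_t)$ are $\mathcal F_{t-1}$-measurable, and $\xi_t$ is $\mathcal F_t$-measurable. The learner sees only $\hat g_t$. We assume

$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\xi_t\xi_t^\top\preceq\Sigma,\qquad \mathbb E_t\|\xi_t\|^2\le\sigma^2. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, assume $\sigma^2\ge\lambda_1$, and define

$$\sigma_{\rm 1D}^2=\lambda_1,\qquad \sigma_r^2=\lambda_1+\dots+\lambda_r,\qquad \sigma_F^2=\min\{\|\Sigma\|_F,\ \sigma\sigma_{\rm 1D}\}.$$

Then $\sigma_{\rm 1D}\le\sigma_F\le\sigma$. One can always take $\sigma^2=\operatorname{tr}\Sigma$, in which case $\sigma_F^2=\|\Sigma\|_F$. For $\Sigma=s^2I$ this gives

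$$(\sigma_{\rm 1D},\ \sigma_F,\ \sigma)=(s,\ sd^{1/4},\ s\sqrt d).$$

The sub-exponential condition of Jun and Orabona (2019) implies (1) with $\Sigma=\sigma_{\rm 1D}^2I$. In their model, $\sigma_F$ is thus at most the geometric mean of their two noise parameters.

**Splitting the noise.** Fix an orthogonal projection $P$, used only in the analysis. Let $P^\perp=I-P$ and $\sigma_P^2=\min\{\sigma^2,\operatorname{tr}(P\Sigma)\}$. Write $S_t=X_t+Y_t$, where

$$X_t=\sum_{i\le t}(g_i+P\xi_i),\qquad Y_t=\sum_{i\le t}P^\perp\xi_i .$$

We have $\mathbb E_t\|X_t\|^2\le\|X_{t-1}\|^2+2\langle g_t,X_{t-1}\rangle+G^2+\sigma_P^2$. Hence, for every $n\le T$,

$$\sum_{t\le n}\mathbb E\langle g_t,X_{t-1}\rangle\ \ge\ \tfrac12\mathbb E\|X_n\|^2-\tfrac12T(G^2+\sigma_P^2). \tag{2}$$

For a competitor $u$ and a step size $\eta>0$, two quantities measure how much the losses react to the remaining noise:

$$J=\sum_{t=1}^T\Big(\mathbb E\big[\ell_t(u+\eta Y_{t-1})-\ell_t(u)\big]\Big)_+,\qquad K=\sum_{t=1}^T\mathbb E\langle g_t,Y_{t-1}\rangle^2 .$$

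We always have $K\le G^2\sigma^2T^2$. Our main examples are the following.

* **Rank $r$.** All subgradients of all losses lie in an unknown $r$-dimensional subspace fixed before the game. Let $P$ project onto it. Then $J=K=0$ and $\sigma_P\le\sigma_r$. Arbitrary losses correspond to $P=I$.
* **Generalized linear.** Here $\ell_t(w)=\phi_t(\langle x_t,w\rangle)$, with $\phi_t$ convex and $G$-Lipschitz and with $\|x_t\|\le1$ fixed before the game. Take $P=0$. Since $\mathbb E\langle x_t,Y_{t-1}\rangle^2\le\sigma_{\rm 1D}^2T$, we get $J\le\eta G\sigma_{\rm 1D}T^{3/2}$ and $K\le G^2\sigma_{\rm 1D}^2T^2$.
* **Smooth.** The losses are fixed before the game, $\nabla^2\ell_t\preceq H_t$ everywhere, and $\operatorname{tr}(H_t\Sigma)\le h$. With $P=0$, Taylor's theorem gives $J\le\eta^2hT^2/4$. Linear losses have $h=0$.

## 3 Noise in Irrelevant Directions: Failing Approaches

Our benchmark is the following bound. It collects, in our notation, the arguments for linear losses (Jun and Orabona, 2019, Appendix A) and low-rank losses (Song et al., 2021). The other two examples are online counterparts of Jain and Thakurta (2014) and Ma et al. (2022).

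**Proposition 1.** *OGD, which plays $w_t=\eta S_{t-1}$, satisfies for all $u$ and $P$*

$$\mathbb E\,\mathrm{Regret}_T(u)\le\frac{\|u\|^2}{2\eta}+J+\frac{\eta T}2(G^2+\sigma_P^2).$$

*Proof.* By convexity, $\ell_t(w_t)-\ell_t(u+\eta Y_{t-1})\le\langle g_t,u-\eta X_{t-1}\rangle$. Sum over $t$, take expectations, and use (2) together with $\mathbb E\sum_tg_t=\mathbb EX_T$. Conclude with $\langle X_T,u\rangle-\frac\eta2\|X_T\|^2\le\|u\|^2/(2\eta)$. ∎

For rank $r$, the best step size gives $\|u\|\sqrt{T(G^2+\sigma_r^2)}$, but it depends on $\|u\|$ and $r$. We explain informally why the standard ways of removing this dependence lose the benefit of low rank. Take $r=1$, $G=1$ and $\Sigma=I$.

The reduction of Cutkosky and Orabona (2018), used by Jun and Orabona (2019), multiplies a magnitude learned by betting with a direction learned in the unit ball. A unit vector is useful only if it is correlated with the hidden direction. Finding one is an estimation problem, and it costs $\sqrt{dT}$.

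One can instead bet on the unprojected iterate $S_{t-1}/\sqrt T$, whose regret against the unit ball is $O(\sqrt T)$. This vector has norm about $\sqrt d$. The coins shown to the bettor then have standard deviation $\sqrt d$, and the cost is again $\sqrt{dT}$.

These two failures pull in opposite directions. The direction $S_{t-1}/(\kappa\sqrt T)$ has regret about $\kappa\sqrt T$, and betting on it costs about $\sqrt{dT}/\kappa$. The balance is at $\kappa=d^{1/4}$. To turn this into a theorem we must bet on unbounded coins whose size depends on the accumulated signal.

## 4 Betting on the Learning Rate

Our algorithm, Betting On the Learning raTe (BOLT), plays $w_t=\eta_tS_{t-1}$. It treats $\eta_t$ as a bet on the coin $c_t=\langle\hat g_t,S_{t-1}\rangle$. The sum of these coins is

$$U_t=\sum_{i\le t}c_i=\sum_{i<j\le t}\langle\hat g_i,\hat g_j\rangle,$$

the classical statistic for detecting a nonzero mean in high dimension.

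> **Algorithm 1: BOLT**
>
> **Require:** Lipschitz constant $G$, covariance bound $\Sigma$, initial money $\tau>0$.
>
> Set $S_0=0$, $U_0=V_0=0$ and $a_0=1/(5G^2)$. For $t=1,2,\dots$:
>
> 1. Set $a_t=1/\big(5G\max\{G,\|S_0\|,\dots,\|S_{t-1}\|\}\big)$.
> 2. Set $\eta_t=\dfrac{\tau}{a_0t}\displaystyle\int_0^{a_t}\beta\exp(\beta U_{t-1}-\beta^2V_{t-1})\,d\beta$.
> 3. Play $w_t=\eta_tS_{t-1}$ and receive $\hat g_t$.
> 4. Set $c_t=\langle\hat g_t,S_{t-1}\rangle$ and $v_t=S_{t-1}^\top\Sigma S_{t-1}$.
> 5. Set $S_t=S_{t-1}+\hat g_t$, $\ U_t=U_{t-1}+c_t$ and $V_t=V_{t-1}+c_t^2+2v_t$.

The integral has a closed form in terms of $\operatorname{erf}$. If the noise is conditionally symmetric, all our upper bounds also hold with the term $2v_t$ deleted. That version needs no information about the noise and takes $O(d)$ time per round.

Several ingredients have precedents. The statistic $U_t$ appears in D-Adaptation (Defazio and Mishchenko, 2023), and Cutkosky et al. (2023) learn a step size by betting. The mixture over $\beta$ follows Koolen and van Erven (2015) and Jun and Orabona (2019). The symmetric case of the next lemma is due to van der Hoeven (2019).

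**Lemma 2.** *Let $x$ be a random variable with mean $y\in[-\frac15,\frac15]$ and variance at most $v$. Then $\mathbb E\exp(x-x^2-2v)\le1+y$. If $x-y$ is symmetric, then $\mathbb E\exp(x-x^2)\le1+y$.*

*Proof.* Let $z=x-y$. We have $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, and $e^{x-x^2}<\frac12$ otherwise. Therefore

$$e^{x-x^2}\le\max\{1+x,\tfrac12\}\le1+x+(|z|-\tfrac14)_+\le1+x+z^2 .$$

The expectation is at most $1+y+v\le(1+y)e^{2v}$. In the symmetric case,

$$\mathbb Ee^{x-x^2}=e^{y-y^2}\,\mathbb E\big[e^{-z^2}\cosh((1-2y)z)\big]\le e^{y-y^2}\le1+y,$$

because $\cosh q\le e^{q^2/2}$ and $(1-2y)^2\le2$. ∎

Define the potential

$$F_t=\frac{\tau}{a_0}\int_0^{a_t}\exp(\beta U_t-\beta^2V_t)\,d\beta .$$

Since $F_t\le\tau e^{t/4}$ and $\|w_t\|\le F_{t-1}/(5G)$, all expectations below exist.

The factor $1/t$ in $\eta_t$ sets part of the winnings aside, in the spirit of Dawid et al. (2011). As a result, the final wealth dominates the potential at *every* earlier time. We need this because the coins may have been large in the middle of the game even when the final signal is small.

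**Theorem 3.** *For all $1\le n\le T$, BOLT satisfies*

$$\tau+\mathbb E\sum_{t=1}^T\langle g_t,w_t\rangle\ \ge\ \frac{\mathbb EF_n}{T^2}.$$

*In particular, $\mathbb E\,\mathrm{Regret}_T(0)\le\tau$.*

*Proof.* For $\beta\in[0,a_t]$, the variable $\beta c_t$ has conditional mean $\beta\langle g_t,S_{t-1}\rangle\in[-\frac15,\frac15]$ and conditional variance at most $\beta^2v_t$. The sequence $a_t$ is predictable and nonincreasing. Lemma 2 and Fubini's theorem therefore give

$$\mathbb E_tF_t\le F_{t-1}+t\langle g_t,w_t\rangle .$$

Divide by $t$, sum, and use $F_0=\tau$:

$$\tau+\mathbb E\sum_{t=1}^T\langle g_t,w_t\rangle\ \ge\ \sum_{t=1}^{T-1}\frac{\mathbb EF_t}{t(t+1)}+\frac{\mathbb EF_T}{T}.$$

Every term is nonnegative, and every coefficient is at least $1/T^2$. The last claim follows by convexity. ∎

The next lemma takes the place of a Fenchel conjugate computation.

**Lemma 4.** *Let $\eta>0$ and $\psi=\eta T^2/(\tau G^2)$. On every sample path and for every $z\ge1/a_n$,*

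$$\eta U_n-\frac{F_n}{T^2}\le2\eta\left(\frac{V_n}z+z\ln(e+\psi z^2)\right).$$

*Proof.* We may assume $U_n\ge0$. Restricting the integral to $[\frac1{2z},\frac1z]$ gives

$$\frac{F_n}{T^2}\ge q\,e^{U_n/(2z)},\qquad q=\frac{5\tau G^2}{2zT^2}e^{-V_n/z^2}.$$

Now $\sup_U\,(\eta U-qe^{U/(2z)})=2\eta z\,(\ln(2\eta z/q)-1)$, and $2\eta z/q\le\psi z^2e^{V_n/z^2}$. ∎

## 5 Online Convex Optimization with High-Dimensional Noise

BOLT competes with the bound of Proposition 1 for all step sizes and all projections simultaneously.

**Theorem 5.** *Assume (1). For all $u$, all $\eta>0$, all orthogonal projections $P$, and all $L\ge\ln\big(e+\frac{\eta(G+\sigma)^4T^5}{\tau G^2}\big)$, BOLT satisfies*

$$\mathbb E\,\mathrm{Regret}_T(u)\le\tau+\frac{\|u\|^2}\eta+J+C\eta\left(T\sigma_P^2+\sqrt{KL}+\Pi\right),$$

*where $C$ is a universal constant and*

$$\Pi=T\left(\sigma_F^2\sqrt L+(G^2+\sigma_{\rm 1D}^2)L\right)+GL\left(GL+\sigma\sqrt T\right).$$

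The proof is in Appendix A. Its main point is that the variance of the coins has two sources. The accumulated noise $Y_t$ contributes $\sigma_F^4T^2$, which produces the Frobenius term. The contribution of $X_t$ can be much larger, but it is cancelled by the wealth that Theorem 3 secures at the time when $\mathbb E\|X_t\|^2$ peaks.

**Corollary 1.** *Let $L=\ln\big(e+\frac{\|u\|(G+\sigma)^4T^5}{\tau G^3}\big)$. Without knowing which case holds, BOLT guarantees*

$$\mathbb E\,\mathrm{Regret}_T(u)-\tau\ \lesssim\ \begin{cases}\|u\|\sqrt{T\min\{\sigma_r^2,\sigma^2\}+\Pi}&\text{for rank }r,\\[2pt] \|u\|\sqrt{G\sigma_{\rm 1D}T^{3/2}+\Pi}&\text{for generalized linear losses},\\[2pt] \|u\|^{4/3}h^{1/3}T^{2/3}+\|u\|\sqrt{G\sigma T\sqrt L+\Pi}&\text{for smooth losses}.\end{cases}$$

*Proof.* The case $u=0$ is Theorem 3. Otherwise, insert the bounds on $J$ and $K$ from Section 2, and let $\eta$ be $\|u\|$ divided by the displayed square root. In the smooth case, take the minimum of this value and $(\|u\|^2/(hT^2))^{1/3}$. In all cases $\eta\le\|u\|/G$, so $L$ is admissible in Theorem 5. ∎

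## 6 Lower Bounds

In this section $\Sigma\succ0$ and $\sigma^2=\operatorname{tr}\Sigma$. The hard instances are the rank-one functions

$$f_{\theta,D}(w)=\big|\langle\theta,w\rangle-D\|\theta\|\big| .$$

The function $f_{\theta,D}$ is $\|\theta\|$-Lipschitz and vanishes at a point of norm $D$.

We consider any randomized algorithm that makes $T$ adaptive queries anywhere in $\mathbb R^d$ and outputs a point $\bar w$. Given the past, $\xi_t\sim\mathcal N(0,\Sigma/\omega_t)$. The weights $\omega_t>0$ are $\mathcal F_0$-measurable and satisfy $\sum_t\omega_t\le T$. We take $\omega_t=1$ everywhere except in Section 7.1.

**Theorem 6.** *Let $\delta\in(0,\frac1{100}]$ and $D,\mu>0$ satisfy*

$$T\mu^2\le\tfrac14\max\left\{\sigma_F^2\sqrt{\ln(1/\delta)},\ \sigma_{\rm 1D}^2\ln(1/\delta)\right\}, \tag{3}$$

*and let $A=6+T\mu^2\sigma^2/\sigma_F^4$. For every algorithm, at least one of the following holds.*

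*(i) For some $b$ with $\|b\|\le\mu$, when run on $f_{b,0}$ it has $f_{b,0}(\bar w)\ge\frac{\mu D}{64A}$ with probability more than $\delta$.*

*(ii) For some $\theta$ with $\|\theta\|=\mu$, when run on $f_{\theta,D}$ it has $f_{\theta,D}(\bar w)\ge\frac{\mu D}2$ with probability at least $\frac1{10}$.*

The proof is in Appendix B. To avoid (i), the output must be short whenever the observations look like pure noise. Under (3), the observations still look like pure noise on a random $f_{\theta,D}$, however the queries are chosen. A short output then fails to reach the minimizer.

Suppose now that $\mathbb Ef_{b,0}(\bar w)\le\tau/T$ for all $\|b\|\le G$. If (3) holds and

$$\mu\le G,\qquad 64A\tau\le\delta T\mu D, \tag{4}$$

then Markov's inequality excludes (i). Hence $T\,\mathbb Ef_{\theta,D}(\bar w)\ge T\mu D/20$ for some $\theta$. By convexity, this applies to the average iterate of any online algorithm with $\mathbb E\,\mathrm{Regret}_T(0)\le\tau$. Such an algorithm has expected regret at least $T\mu D/20$ against a competitor of norm $D$.

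**Corollary 2.** *Let $\Sigma=s^2I$ with $s\le G\sqrt T$, and let $Ds\sqrt T\ge10^5\tau$. If $\mathbb Ef_{b,0}(\bar w)\le\tau/T$ for all $\|b\|\le G$, then for some $\|\theta\|\le G$,*

$$T\,\mathbb Ef_{\theta,D}(\bar w)\ \gtrsim\ \min\left\{\frac{D^2s^2T}\tau,\ \ Ds\,d^{1/4}\sqrt T,\ \ DGT\right\}.$$

*The same lower bound holds for the expected regret of any online algorithm with $\mathbb E\,\mathrm{Regret}_T(0)\le\tau$.*

*Proof.* Take $\delta=\frac1{100}$ and $\mu=\kappa s/\sqrt T$, where

$$\kappa=\min\left\{\frac{Ds\sqrt T}{160000\,\tau},\ \frac{d^{1/4}}2,\ \frac{G\sqrt T}s\right\}\ge\frac12 .$$

Then $A=6+\kappa^2\le25\kappa^2$, and (3) and (4) hold. ∎

For $s\ge G$ and rank one, this describes the whole trade-off up to logarithms. The three terms are attained by OGD with $\eta=\tau/(s^2T)$, by BOLT, and by always playing $0$. Once $d\ge T^2$, the middle term is no better than the last. The quadratic dependence of untuned OGD on $\|u\|$ is then optimal wherever the regret is sublinear.

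For a class of loss sequences fixed before the game, define the minimax parameter-free regret

$$\mathcal R(D,\tau)=\inf\ \sup_{\ell_{1:T}}\ \sup_{\|u\|\le D}\ \mathbb E\,\mathrm{Regret}_T(u).$$

The infimum is over algorithms with $\mathbb E\,\mathrm{Regret}_T(0)\le\tau$ on the whole class. They may know the class, $D$, $T$ and the noise distribution.

**Theorem 7.** *Let the noise be i.i.d. $\mathcal N(0,\Sigma)$ and let $L=\ln(DGT/\tau)$. Assume $DG\ge e^{10}T\tau$ and $(G^2+\sigma^2)L\le G^2T$. For every $1\le r\le d$, the losses of rank $r$ have*

$$\mathcal R(D,\tau)\ \asymp\ D\sqrt{T\left(\lambda_1+\dots+\lambda_r+\|\Sigma\|_F\sqrt L+(G^2+\lambda_1)L\right)},$$

*and BOLT attains this rate.*

The first assumption makes the logarithms in the upper and lower bounds comparable. The second keeps the rate below the trivial bound of order $DGT$.

For $d=1$, the theorem shows that the logarithm multiplies the noise as well as $G$. The lower bound of Jun and Orabona (2019) left this open, and Carmon and Hinder (2024) proved the analogous fact for bounded stochastic gradients.

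For isotropic noise, we can cover every dimension if we ignore logarithms.

**Theorem 8.** *Let the noise be i.i.d. $\mathcal N(0,s^2I)$ with $G\le s\le G\sqrt T$, and let $DG\ge10^5\tau$. Then*

$$\mathcal R(D,\tau)=\tilde\Theta\left(D\min\left\{GT,\ \Gamma+s\,d^{1/4}\sqrt T\right\}\right),$$

*where $\Gamma=s\sqrt{rT}$ for losses of rank $r$, and $\Gamma=\min\{s\sqrt{dT},\sqrt{Gs}\,T^{3/4}\}$ for generalized linear losses. BOLT attains all these rates simultaneously.*

Both theorems are proved in Appendix C.

## 7 Applications

We give two consequences for stochastic optimization.

### 7.1 Parameter-Free Locally Private SGD in High Dimension

Consider minimizing $\bar\ell(w)=\mathbb E_z\ell(w;z)$, where $\ell(\cdot;z)$ is convex and $1$-Lipschitz. In each round a fresh individual releases a negative subgradient plus noise with density proportional to $\exp(-\frac\epsilon2\|\xi\|)$. This interface is $\epsilon$-locally differentially private (Song et al., 2015). With it, Jun and Orabona (2019) obtained the parameter-free rate $\tilde O(\|w^\star\|d/(\epsilon\sqrt T))$.

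**Corollary 3.** *Let $\epsilon\le1$ and $d\ge2$. If the subgradients lie in an unknown $r$-dimensional subspace, the average iterate of BOLT satisfies, for every $w^\star$,*

$$\mathbb E\bar\ell(\bar w)-\bar\ell(w^\star)\le\frac\tau T+\tilde O\left(\|w^\star\|\,\frac{\sqrt{rd}+d^{3/4}}{\epsilon\sqrt T}\right).$$

*Conversely, let $T\ge2d/\epsilon^2$ and $D\ge2\cdot10^5\tau$. Suppose a method using this interface guarantees $\mathbb E\bar\ell(\bar w)-\bar\ell(0)\le\tau/T$ on all rank-one problems. Then its expected error is $\gtrsim D\min\{1,d^{3/4}/(\epsilon\sqrt T)\}$ on some rank-one problem with a minimizer of norm $D$.*

The proof is in Appendix D. For rank one, the exponent of $d$ is therefore $1/2$ with tuning and exactly $3/4$ without it, compared with the previous bound of $1$.

### 7.2 A Polynomial Price of Adaptivity at Constant Confidence

Suppose the distance to a minimizer is known only up to a factor $\rho\ge1$. When problems are described by a bound on the norm of the stochastic gradients, the price of this uncertainty at constant confidence is doubly logarithmic (Carmon and Hinder, 2022, 2024). Relative to tuned SGD on low-rank problems, it is polynomial.

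**Corollary 4.** *Let the noise be i.i.d. $\mathcal N(0,s^2I)$ with $G\le s\le G\sqrt T$. Suppose that, for all $\|\theta\|\le G$ and $0\le D\le\rho$, an algorithm guarantees*

$$f_{\theta,D}(\bar w)\le p\,\max\{D,1\}\,\frac s{\sqrt T}\qquad\text{with probability at least }0.99 .$$

*Then $p\ge\frac1{800}\min\{\sqrt\rho,\ d^{1/4},\ G\sqrt T/s\}$. This is attainable up to logarithmic factors, whereas $p=O(1)$ is attainable when $D$ is known.*

*Proof.* Let $\kappa\ge\frac12$ be half the minimum. Apply Theorem 6 with $\delta=\frac1{100}$, $D=\rho$ and $\mu=\kappa s/\sqrt T$, so that $A\le25\kappa^2$. Case (i) forces $p\ge\rho/(1600\kappa)\ge\kappa/400$. Case (ii) forces $p\ge\kappa/2$.

For the upper bounds, average the iterates and use Markov's inequality. The three terms are attained by OGD with $\eta=\sqrt\rho/(s\sqrt T)$, by BOLT with $\tau=s\sqrt T$, and by the output $0$. When $D$ is known, use OGD with $\eta=\max\{D,1\}/(s\sqrt T)$. ∎

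## 8 Conclusion and Future Work

Parameter-free learning with noise is governed by three features of the covariance. The leading eigenvalues give the cost of learning, the operator norm multiplies the usual logarithm, and the Frobenius norm gives the cost of noticing that there is something to learn. Tuned OGD avoids this last cost, while every parameter-free algorithm pays it.

Our lower bounds concern learners that see only noisy subgradients from a given channel. They do not apply when the learner designs the privacy mechanism or also receives privatized loss values, as in Bu and Liu (2025). It is natural to ask how little extra feedback removes the $d^{1/4}$. Our regret bounds hold in expectation, and high-probability versions remain open. Finally, our analysis is Euclidean. In Banach spaces we expect the price to be a detection radius in the dual norm.

# Appendices

## A Proof of Theorem 5

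Let $n\in\{1,\dots,T\}$ maximize $\mathbb E\|X_n\|^2$, and call the maximum $m^2$. Both $n$ and $m$ are deterministic.

**Step 1: a noisy competitor.** Let $u_t=u+\eta Y_{t-1}$ for $t\le n$, and $u_t=u$ for $t>n$. By convexity and the definition of $J$,

$$\mathbb E\,\mathrm{Regret}_T(u)\le J+\mathbb E\sum_{t=1}^T\langle g_t,u_t-w_t\rangle .$$

The part involving $u$ satisfies

$$\mathbb E\sum_{t=1}^T\langle g_t,u\rangle=\langle\mathbb EX_T,u\rangle\le m\|u\|\le\frac{\|u\|^2}\eta+\frac{\eta m^2}4 .$$

Since $\mathbb E_tc_t=\langle g_t,X_{t-1}+Y_{t-1}\rangle$, inequality (2) gives

$$\sum_{t\le n}\mathbb E\langle g_t,Y_{t-1}\rangle\le\mathbb EU_n-\frac{m^2}2+\frac T2(G^2+\sigma_P^2).$$

Combining these with Theorem 3,

$$\mathbb E\,\mathrm{Regret}_T(u)\le\tau+J+\frac{\|u\|^2}\eta+\frac{\eta T}2(G^2+\sigma_P^2)-\frac{\eta m^2}4+\mathbb E\left[\eta U_n-\frac{F_n}{T^2}\right]. \tag{5}$$

**Step 2: the variance of the coins.** By (1), the quantity $\mathbb E_t[\xi_t^\top P^\perp\Sigma P^\perp\xi_t]$ is at most

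$$\operatorname{tr}(P^\perp\Sigma P^\perp\Sigma)=\|P^\perp\Sigma P^\perp\|_F^2\le\|\Sigma\|_F^2 .$$

It is also at most $\sigma_{\rm 1D}^2\sigma^2$. Since $Y_t$ is a martingale, $\mathbb E[Y_t^\top\Sigma Y_t]\le t\sigma_F^4$. Moreover,

$$\mathbb E_tc_t^2\le2G^2\|X_{t-1}\|^2+2\langle g_t,Y_{t-1}\rangle^2+v_t,\qquad v_t\le2\sigma_{\rm 1D}^2\|X_{t-1}\|^2+2Y_{t-1}^\top\Sigma Y_{t-1}.$$

Hence, for either version of the algorithm,

$$\mathbb EV_n\le(2G^2+6\sigma_{\rm 1D}^2)Tm^2+2K+3\sigma_F^4T^2. \tag{6}$$

**Step 3: the range of the bets.** Let $M_t=\sum_{i\le t}g_i$ and $N_t=\sum_{i\le t}\xi_i$. Then

$$1/a_n\le5G\Big(G+\max_{t\le T}\|M_t\|+\max_{t\le T}\|N_t\|\Big).$$

Doob's inequality gives $\mathbb E\max_{t\le T}\|N_t\|^2\le4\sigma^2T$. We claim that

$$\max_{t\le T}\|M_t\|\le GL+\Big(\frac1L\sum_{i\le T}\|M_i\|^2\Big)^{1/2}.$$

For $t<\lceil L\rceil$, this follows from $\|M_t\|\le Gt$. Otherwise, one of the last $\lceil L\rceil$ indices $j\le t$ has $\|M_j\|^2\le\frac1L\sum_i\|M_i\|^2$, and $\|M_t-M_j\|\le GL$. This proves the claim.

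Since $M_t=X_t-PN_t$, we have $(\mathbb E\|M_t\|^2)^{1/2}\le m+\sigma_P\sqrt T$. Using $L\ge1$,

$$\big(\mathbb E\,a_n^{-2}\big)^{1/2}\lesssim G^2L+G(m+\sigma_P\sqrt T)\sqrt{T/L}+G\sigma\sqrt T. \tag{7}$$

**Step 4: cancellation.** Set

$$z_0=(\mathbb EV_n/L)^{1/2},\qquad z=z_0+1/a_n,\qquad \zeta=(\mathbb Ez^2)^{1/2}.$$

Then $\mathbb E[V_n/z]\le Lz_0\le L\zeta$.

We first control the logarithm in Lemma 4. The crude bounds $m\le(G+\sigma)T$, $K\le G^2\sigma^2T^2$ and $\|M_t\|\le GT$ give $\zeta\lesssim(G+\sigma)^2T^{3/2}$. Therefore $\ln(e+\psi\zeta^2)\lesssim L$. Since $2\ln x\le x$ for $x>0$, we also have

$$\ln(e+\psi z^2)\le\ln(e+\psi\zeta^2)+z/\zeta .$$

It follows that $\mathbb E[z\ln(e+\psi z^2)]\lesssim L\zeta$.

Lemma 4, together with (6) and (7), now yields

$$\frac1\eta\,\mathbb E\left[\eta U_n-\frac{F_n}{T^2}\right]\lesssim L\zeta\lesssim m(G+\sigma_{\rm 1D})\sqrt{TL}+\sqrt{KL}+(\sigma_F^2+G\sigma_P)T\sqrt L+GL(GL+\sigma\sqrt T).$$

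Apply the AM–GM inequality to the first term, and use $G\sigma_P\sqrt L\le G^2L+\sigma_P^2$. This gives

$$\mathbb E\left[\eta U_n-\frac{F_n}{T^2}\right]\le\frac{\eta m^2}4+C\eta\left(T\sigma_P^2+\sqrt{KL}+\Pi\right).$$

Substituting in (5) cancels $m^2$ and proves the theorem. ∎

## B Proof of Theorem 6

We combine the second-moment method for detection (Ingster and Suslina, 2003) with a constrained-risk argument in the style of Brown and Low (1996). The additional point is that adaptive queries can change only the sign of the signal, which the second moment tolerates.

**The prior.** Rotate the coordinates so that $\Sigma$ is diagonal. If the first term attains the maximum in (3), let $\bar\theta_i=\mu\lambda_i/\sigma_F^2$. Otherwise let $\bar\theta=\mu e_1$. Draw $\theta_i=\varepsilon_i\bar\theta_i$ with independent uniform signs $\varepsilon_i$. In both cases $\|\theta\|=\mu$.

Put $\alpha_i=T\bar\theta_i^2/\lambda_i$. We claim that

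$$\sum_i\alpha_i\le A-6,\qquad\prod_i\cosh\alpha_i\le\delta^{-1/4}. \tag{8}$$

In the first case, $\sum_i\alpha_i=A-6$ and $\sum_i\alpha_i^2=T^2\mu^4/\sigma_F^4\le\frac1{16}\ln(1/\delta)$. Then (8) follows from $\cosh\alpha\le e^{\alpha^2/2}$. In the second case, the only nonzero term is $\alpha_1=T\mu^2/\lambda_1\le\frac14\ln(1/\delta)$. Then (8) follows from $\cosh\alpha\le e^\alpha$ and $\sigma_F^4\le\lambda_1\sigma^2$.

**Likelihood ratios.** The *transcript* consists of the algorithm's randomness, the weights and $\hat g_1,\dots,\hat g_T$. Consider three joint laws of $\theta$ and the transcript.

* Under $\mathbb Q$, the observations are pure noise, so $\theta$ is independent of $\bar w$.
* Under $\mathbb Q_1$, the algorithm runs on $f_{\theta,D}$.
* Under $\mathbb Q_0$, it runs on $f_{\gamma\theta,0}$, where $\gamma=1/(11\sqrt A)$.

Write $\langle x,y\rangle_t=\omega_tx^\top\Sigma^{-1}y$. Let $g=(g_t)$ be any bounded rule for which $g_t$ is a function of the transcript before round $t$. When the observations have conditional means $g_t$, the density of the transcript with respect to pure noise is

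$$Z_g=\exp\sum_t\Big(\langle g_t,\hat g_t\rangle_t-\tfrac12\langle g_t,g_t\rangle_t\Big),\qquad\mathbb E_{\mathbb Q}Z_g=1 .$$

For two rules evaluated along the same transcript,

$$Z_gZ_{g'}=Z_{g+g'}\exp\sum_t\langle g_t,g'_t\rangle_t,\qquad\frac1{Z_g}=Z_{-g}\exp\sum_t\langle g_t,g_t\rangle_t. \tag{9}$$

On $f_{\theta,D}$, every $g_t$ equals $\theta$ times a number in $[-1,1]$. So, if $g$ and $g'$ correspond to the sign vectors $\varepsilon$ and $\varepsilon'$, then on every transcript

$$\sum_t\langle g_t,g'_t\rangle_t\le\Big|\sum_i\varepsilon_i\varepsilon_i'\alpha_i\Big| .$$

The same holds on $f_{\gamma\theta,0}$ with an extra factor $\gamma^2$.

Let $\bar Z$ be the density of the transcript alone under $\mathbb Q_1$, that is, the average of $Z_g$ over $\theta$. From (8) and (9),

$$\mathbb E_{\mathbb Q}\bar Z^2\le\mathbb E_{\varepsilon,\varepsilon'}\exp\Big|\sum_i\varepsilon_i\varepsilon_i'\alpha_i\Big|\le2\prod_i\cosh\alpha_i\le2\delta^{-1/4}, \tag{10}$$

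$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb Q_1}{d\mathbb Q}\Big)^2\le e^{A-6},\qquad\mathbb E_{\mathbb Q_0}\Big(\frac{d\mathbb Q}{d\mathbb Q_0}-1\Big)^2\le e^{\gamma^2A}-1\le\frac1{100}. \tag{11}$$

**The output is short under pure noise.** Suppose (i) fails. Define

$$R=\Big(\sum_i\bar\theta_i^2\bar w_i^2\Big)^{1/2},\qquad x=\frac{\mu D}{2\sqrt{2A}},\qquad E=\Big\{R\ge x,\ |\langle\theta,\bar w\rangle|\ge R/2\Big\}.$$

On $E$ we have $f_{\gamma\theta,0}(\bar w)\ge\gamma x/2\ge\mu D/(64A)$. Hence $\mathbb Q_0(E)\le\delta$. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb Q(E)\le\delta+\sqrt\delta/10\le\sqrt\delta/5 .$$

Under $\mathbb Q$ and given $\bar w$, the variable $\langle\theta,\bar w\rangle$ is a Rademacher sum with variance $R^2$ and fourth moment at most $3R^4$. The Paley–Zygmund inequality gives $\mathbb Q(E)\ge\frac3{16}\mathbb Q(R\ge x)$. Therefore

$$\mathbb Q(R\ge x)\le\tfrac{16}{15}\sqrt\delta .$$

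**The output is too short on $f_{\theta,D}$.** The event $\{R\ge x\}$ depends only on the transcript. By (10) and Cauchy–Schwarz,

$$\mathbb Q_1(R\ge x)\le\big(\tfrac{32}{15}\delta^{1/4}\big)^{1/2}\le0.822 .$$

Hoeffding's inequality gives $\mathbb Q(|\langle\theta,\bar w\rangle|>\sqrt{2A}\,R)\le2e^{-A}$. By (11) and Cauchy–Schwarz, this event has $\mathbb Q_1$-probability at most $(2e^{-6})^{1/2}\le0.071$.

With $\mathbb Q_1$-probability at least $\frac1{10}$, neither event occurs. Then $|\langle\theta,\bar w\rangle|\le\sqrt{2A}\,x=\mu D/2$, and so $f_{\theta,D}(\bar w)\ge\mu D/2$. Some $\theta$ in the support of the prior therefore satisfies (ii). ∎

## C Proofs of Theorems 7 and 8

Besides Theorem 6, we need three lower bounds that follow standard constructions.

The first two use Assouad's argument. For $\nu\in\{\pm1\}^k$, let $f_\nu(w)=\sum_{i\le k}\mu_i|w_i-\nu_iu_i|$, where $\mu_i,u_i>0$. Suppose that flipping one sign changes the law of the transcript by at most $\frac12$ in total variation. Since $|w_i-u_i|+|w_i+u_i|\ge2u_i$, every iterate satisfies

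$$2^{-k}\sum_\nu\mathbb E_\nu f_\nu(w_t)\ge\frac12\sum_i\mu_iu_i. \tag{12}$$

By Pinsker's inequality, it suffices that the Kullback–Leibler divergence is at most $\frac12$.

**(a) Rank $r$: if $\sigma_r\le G\sqrt T$, then $\mathcal R(D,\tau)\ge D\sigma_r\sqrt T/4$.**

Work in the eigenbasis of $\Sigma$. Take $k=r$, $\ell_t=f_\nu$, $\mu_i=\frac12\sqrt{\lambda_i/T}$ and $u_i=D\sqrt{\lambda_i}/\sigma_r$. The losses are $G$-Lipschitz and vanish at a point of norm $D$. Flipping $\nu_i$ changes only coordinate $i$ of the subgradient, by at most $2\mu_i$. The divergence is thus at most $2T\mu_i^2/\lambda_i=\frac12$, and (12) gives the claim.

**(b) Generalized linear losses: under the assumptions of Theorem 8, $\mathcal R(D,\tau)\gtrsim Ds\sqrt{kT}$ for $k=\min\{d,\lfloor G\sqrt T/s\rfloor\}$.**

Let $a=ck/\sqrt T$ for a small constant $c\le1$. Then $a\le1$ and $as\le G$. Draw $I_1,\dots,I_T$ independently and uniformly from $\{1,\dots,k\}$, and set

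$$\ell_t(w)=as\,\big|w_{I_t}-\nu_{I_t}D/\sqrt k\big| .$$

At the kink, use a one-sided derivative. The mean loss is $f_\nu$ with $\mu_i=as/k$ and $u_i=D/\sqrt k$, and $w_t$ is independent of $I_t$.

Given the past transcript, the density of $\hat g_t/s$ with respect to $\mathcal N(0,I)$ is

$$q(x)=\frac1k\sum_{j\le k}e^{a_jx_j-a^2/2},\qquad a_j\in\{\pm a\}.$$

Flipping $\nu_i$ gives a density $q'$, with coefficients $a'_j$, in which only $a_i$ can have changed. Thus $|q-q'|\le\frac2ke^{-a^2/2}|\sinh(ax_i)|$. By the AM–GM inequality, $q'\ge\exp(\frac1k\sum_ja'_jx_j-a^2/2)$. Using $|\sinh(ax)|\le a|\sinh x|$ and Cauchy–Schwarz,

$$\mathrm{KL}(q\,\|\,q')\le\mathbb E_{x\sim\mathcal N(0,I)}\frac{(q-q')^2}{q'}\le\frac{4a^2}{k^2}\big(\mathbb E\sinh^4x_i\big)^{1/2}e^{a^2/k}\lesssim\frac{c^2}T .$$

By the chain rule, the total divergence is at most $\frac12$ when $c$ is small enough. Then (12) gives average regret at least $\frac c2Ds\sqrt{kT}$. Some fixed $\nu$ and $I_{1:T}$ attain this average.

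**(c) Rank one: under the assumptions of Theorem 7, $\mathcal R(D,\tau)\gtrsim DG\sqrt{TL}$.**

We use a biased coin, as in Carmon and Hinder (2024). Put

$$\Lambda=\frac12\ln\frac{DG}{\tau\sqrt T}.$$

The assumptions give $\max\{5,L/8\}\le\Lambda\le L\le T$. Let $\varepsilon=\sqrt{\Lambda/(6T)}\le\frac12$ and $\ell_t(w)=G|w_1-Dy_t|$, where $w_1$ is the first coordinate. Under $\mathbb P_\pm$, the $y_t$ are i.i.d. Bernoulli with mean $(1\pm\varepsilon)/2$. For every $w$,

$$\mathbb E_-[\ell_t(w)-\ell_t(0)]\ge G\varepsilon|w_1|,\qquad\mathbb E_+[\ell_t(w)-\ell_t(De_1)]\ge G\varepsilon|w_1-D| .$$

Let $E=\{|\bar w_1|\ge D/2\}$, where $\bar w$ is the average iterate. The guarantee at $0$ gives

$$\mathbb P_-(E)\le\frac{2\tau}{G\varepsilon TD}\le3e^{-2\Lambda}.$$

Also, $\mathbb E_-(d\mathbb P_+/d\mathbb P_-)^2=\big(1+\frac{4\varepsilon^2}{1-\varepsilon^2}\big)^T\le e^\Lambda$. By Cauchy–Schwarz, $\mathbb P_+(E)\le(3e^{-\Lambda})^{1/2}\le\frac12$. The expected regret against $De_1$ under $\mathbb P_+$ is therefore at least $G\varepsilon TD/4$, and some fixed $y_{1:T}$ attains this.

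**Proof of Theorem 7.** For the upper bound, use Corollary 1. Since $\sigma\le G\sqrt T$, its logarithm is $O(L)$. Moreover, $GL(GL+\sigma\sqrt T)\le2G^2TL$ and $\tau\le DG$.

For the lower bound, (a) and (c) give the terms $\sigma_r^2$ and $G^2L$. If $\sigma_F\le G$, the remaining terms are dominated by $G^2L$. So assume $\sigma_F>G$.

Take $\delta=e^{-\Lambda}\le\frac1{100}$, and choose $\mu$ so that (3) is an equality. Then

$$G^2/4\le T\mu^2\le\sigma_F^2\Lambda/4 .$$

Since $\sigma^2L\le G^2T$ and $T\ge L\ge10$, it follows that $\mu\le G$ and

$$A\le6+\frac{\Lambda\sigma^2}{4G^2}\le6+\frac T4\le T .$$

Therefore

$$\frac{64A\tau}{T\mu D}\le\frac{128\,\tau\sqrt T}{DG}=128e^{-2\Lambda}\le\delta,$$

and (4) holds. We conclude that

$$\mathcal R(D,\tau)\ge\frac{T\mu D}{20}\gtrsim D\sqrt{T\big(\sigma_F^2\sqrt L+\sigma_{\rm 1D}^2L\big)}. \qquad∎$$

**Proof of Theorem 8.** Since $G\le s$, we have $\Pi=\tilde O(s^2\sqrt d\,T)$. The upper bounds follow from Corollary 1, including its rank-$d$ case, and from $\mathrm{Regret}_T(u)\le\mathrm{Regret}_T(0)+GT\|u\|$.

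For the lower bounds, note that the functions $f_{\theta,D}$ belong to both classes and that $D^2s^2T/\tau\ge DGT$. Corollary 2 thus gives

$$\mathcal R(D,\tau)\gtrsim D\min\{GT,\ s\,d^{1/4}\sqrt T\}.$$

It remains to show $\mathcal R(D,\tau)\gtrsim D\min\{GT,\Gamma\}$. For rank $r$, apply (a) with rank $\min\{r,\lfloor G^2T/s^2\rfloor\}$. For generalized linear losses, apply (b). ∎

## D Proof of Corollary 3

Let $W$ have the Gamma distribution with shape $(d+1)/2$ and rate $\epsilon^2/8$, and let $Z\sim\mathcal N(0,I)$ be independent of it. The density of $\sqrt WZ$ at $\xi$ is proportional to

$$\int_0^\infty y^{-1/2}\exp\Big(-\frac{\epsilon^2y}8-\frac{\|\xi\|^2}{2y}\Big)dy=\frac{\sqrt{8\pi}}\epsilon\,e^{-\epsilon\|\xi\|/2}.$$

So we may write $\xi_t=\sqrt{W_t}Z_t$, where $\mathbb EW_t=4(d+1)/\epsilon^2$ and $\mathbb E[1/W_t]=\epsilon^2/(4(d-1))$.

For the upper bound, (1) holds with $\Sigma=4(d+1)\epsilon^{-2}I$. Apply Corollary 1 with $G=1$. Since $w_t$ is independent of the $t$-th individual, convexity gives

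$$\mathbb E\bar\ell(\bar w)-\bar\ell(w^\star)\le\frac{\mathbb E\,\mathrm{Regret}_T(w^\star)}T .$$

For the lower bound, let $s^2=2(d-1)/\epsilon^2\in[1,T]$ and $\omega_t=s^2/W_t$. Then $\mathbb E\omega_t=\frac12$, so the event $\{\sum_t\omega_t\le T\}$ has probability at least $\frac12$. Reveal $W_1,\dots,W_T$ to the algorithm in advance and condition on this event. We are then in the setting of Section 6 with $\Sigma=s^2I$.

Give every individual the same loss, $f_{b,0}$ or $f_{\theta,D}$. These functions are nonnegative. Conditioning therefore at most doubles $\tau$, and removing the conditioning at most halves a lower bound. Corollary 2 with $2\tau$ in place of $\tau$ completes the proof, since $D^2s^2T/(2\tau)\ge DT$. ∎
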